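\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\RR{\mathbb{R}}
\def\XX{\mathcal{X}}
\def\MM{\mathcal{M}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\rg}{rg}

\begin{document}

\title{Marginal stochastic choice and the law of demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Luce model can be fitted in exactly one way to almost any feasible data on the marginal frequencies of menus and of choices. We ask which other models have this property. A model is an arbitrary set of stochastic choice functions, and we call it exactly identified if it has a unique fit to every interior dataset in which binary menus connect the alternatives. With four or more alternatives, every exactly identified model is parametrized by a cardinal utility index. If each alternative has infinitely many others that the model treats symmetrically to it, then the model is exactly identified if and only if it has such an index and choice obeys the law of demand in every menu. The first conclusion fails with three alternatives, and the second fails with any finite number from four on, even under full symmetry.
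\end{abstract}

\section{Introduction}\label{sec-intro}

An analyst who knows how often each menu was offered and how often each alternative was chosen, but not which choice came from which menu, needs a model to fill in the conditional choice probabilities. \citet{AR} call such a pair of distributions, $\mu$ over menus and $\lambda$ over alternatives, a marginal stochastic choice dataset. They show that the random utility model fits every feasible dataset, usually in many ways. The Luce model is just large enough. Under a mild condition on $\mu$, each $\lambda$ in the interior of the feasible set is generated by one and only one Luce rule.

This paper asks which models share that property. We take a model to be any set of stochastic choice functions. It need not come with parameters, it need not be closed or connected, and its members need not be rational in any sense. We call the model \emph{exactly identified} if it has a unique fit to every interior dataset in which the binary menus in the support of $\mu$ connect the alternatives on offer. The definition refers only to what an analyst can infer. We find that it has strong consequences for the form of the model.

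Our first result is that exact identification produces cardinal utility. If there are at least four alternatives, then the members of an exactly identified model can be indexed by utility vectors $u$, and the choice probabilities $F_A(u)$ in a menu $A$ depend continuously on the utility differences within $A$ and on nothing else. The index is unique up to a common scale and a choice of origin for each alternative. With three alternatives an index may fail to exist.

Our main result determines which functions $F_A$ can occur. Call two alternatives twins if the model is closed under exchanging their names. Under the Luce model all alternatives are twins, and under a mixed logit model so are products with the same observed characteristics. Suppose that every alternative has infinitely many twins, so that the model covers markets with arbitrarily many products of each kind. Then the model is exactly identified if and only if it has a utility index for which
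\begin{equation}\label{eqn-law}
(u'-u)\cdot\big(F_A(u')-F_A(u)\big)\ge 0 \tag{$*$}
\end{equation}
for every menu $A$ and all $u,u'$. This is the law of demand. It is a familiar sufficient condition for inverting market shares, and our contribution is its necessity.

Within one menu the law of demand is far from necessary for inversion. For example, a logit model in which utilities are rescaled according to their range in the menu can be invertible in every menu and still violate (\ref{eqn-law}). We show that with an unlimited supply of twins a single violation is enough to confound any two utility vectors. They can be extended to a larger finite set of alternatives on which some full-support $\mu$ makes their marginals equal.

We then examine the assumption on twins. For every finite number $n\ge4$ of alternatives there is a fully symmetric, exactly identified model that violates the law of demand. At the other extreme, with uncountably many alternatives no symmetry is needed: exact identification implies the law of demand in all menus that avoid a countable set.

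The proof of necessity rests on the following observation. When two utility vectors are compared, each binary menu shifts demand toward the alternative whose utility rose more. The marginals can therefore be made equal if the other menus shift demand the opposite way at every level of utility gain. A violation of (\ref{eqn-law}) does so only on average. Superposing many shifted copies of a small violation removes the fluctuations, except near the largest and the smallest gains. At those two ends we use the fact that a violation of (\ref{eqn-law}) always comes with a complementarity.

\subsection{Literature review}

The closest result is Proposition 5 of \citet{AR} on the Luce model, which builds on the work of \citet{MSS} on weighted Shapley values.\footnote{Numbering refers to the August 2022 version of \citet{AR}.} Identification from aggregate choices is also studied by \citet{EP} and \citet{Kops}, who ask what can be learned about a distribution over given decision rules or types. Here the model itself is the unknown.

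A large literature starts from a utility index and gives conditions under which it can be recovered from market shares. See \citet{GN}, \citet{Berry} and \citet{BGH} for injectivity, and \citet{NT} for surjectivity. \citet{Allen} assumes the law of demand and characterizes injectivity under that assumption. \citet{Monardo} obtains invertibility by assuming an index, invariance to translations and permutations, a boundary condition, and a symmetric substitution matrix that is positive definite on the inside goods. Our sufficiency result, Proposition \ref{prop-sufficient}, is of this kind and its proof uses standard arguments. We are not aware of earlier results in the converse direction, which derive the index and the law of demand from invertibility.

Our construction of the index reduces the problem to the generalized associativity equation solved by \citet{ABH}. The idea of extracting cardinal utility from binary choice probabilities by such methods goes back at least to \citet{Debreu}. The new part is that solvability, monotonicity and continuity all follow from identification. \citet{BD} and \citet{Csiszar} are related in spirit, since they derive rules for reconstructing a table or a distribution from its totals, but they do so from axioms imposed on the rule.

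Finally, there is a useful analogy with electrical networks, in which alternatives are nodes, utilities are voltages and menus are multi-terminal resistors. Monotonicity is the classical sufficient condition for such networks to be solvable \citep{Minty, Calvert}. \citet{SW} prove a converse for a fixed linear device connected to arbitrary increasing two-terminal elements. The condition they obtain, nonnegativity of the principal minors, is weaker than monotonicity.

\section{Preliminaries}\label{sec-prelim}

Let $X$ be a set of alternatives, possibly infinite. A menu is a non-empty finite subset of $X$, and $\XX$ is the collection of menus. For $A\in\XX$ let $\Delta(A)$ be the simplex in $\RR^A$ and let $V(A)$ be the subspace of vectors whose coordinates sum to zero. Elements of these two sets are extended by zeros outside $A$ when needed. We write $e_a$ for the unit vector of $a$, $\one$ for the vector of ones, $\rg(u)=\max u-\min u$ for the range of $u$, and $Int(D)$ for the relative interior of a convex set $D$.

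A stochastic choice function $\pi$ assigns some $\pi(\cdot|A)\in\Delta(A)$ to each menu $A$. A \emph{model} is a non-empty set $\MM$ of stochastic choice functions. For $Y\in\XX$ we denote by $\MM_Y$ the set of their restrictions to the menus contained in $Y$.

Every distribution $\mu$ over menus in this paper has finite support, and $Y_\mu$ is the union of the menus in the support. We say that $\mu$ is \emph{connected} if for every non-empty $S\subsetneq Y_\mu$ some menu in the support meets both $S$ and $Y_\mu\setminus S$. It is \emph{linked} if this menu can always be taken to be binary. It has \emph{full support on $Y$} if its support consists of all menus contained in $Y$. Full support implies linked, and linked implies connected.

Let $v_\mu(S)=\sum_{A\subseteq S}\mu(A)$, and let $Core(v_\mu)$ be the set of $\lambda\in\Delta(Y_\mu)$ with $\lambda(S)\ge v_\mu(S)$ for all $S\subseteq Y_\mu$. By \citet[Corollary 3]{CJ}, restated as Proposition 1 in \citet{AR}, this is the set of feasible marginals:
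\begin{equation}\label{eqn-core}
Core(v_\mu)=\Big\{\sum_A\mu(A)p_A:~p_A\in\Delta(A)\text{ for all }A\Big\}.
\end{equation}

\begin{lemma}\label{lemma-interior}
If $\mu$ is connected, then $Int(Core(v_\mu))$ is the set of $\lambda\in\Delta(Y_\mu)$ with $\lambda(S)>v_\mu(S)$ for all non-empty $S\subsetneq Y_\mu$. It contains $\sum_A\mu(A)p_A$ whenever every $p_A\in\Delta(A)$ is strictly positive. If $\mu$ is linked, it is enough that $p_A$ be strictly positive for binary $A$.
\end{lemma}

\begin{proof}
For $\lambda=\sum_A\mu(A)p_A$ we have $\lambda(S)-v_\mu(S)=\sum_{A\not\subseteq S}\mu(A)p_A(A\cap S)$. Under either positivity assumption this is positive for all non-empty $S\subsetneq Y_\mu$. The strict inequalities thus have a solution, and so they describe the relative interior.
\end{proof}

\section{Exact identification and cardinal utility}\label{sec-index}

We want a model to fit every interior dataset, and we want the fit to determine behavior on all menus made of alternatives that appear in the data.

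\begin{definition}\label{def-exact}
The model $\MM$ is \emph{exactly identified} if for every linked $\mu$ the mapping
\begin{equation}\label{eqn-marginal}
\pi\longmapsto\sum_A\mu(A)\pi(\cdot|A)
\end{equation}
is a bijection from $\MM_{Y_\mu}$ onto $Int(Core(v_\mu))$.\footnote{\citet{AR} assume instead that each pair of alternatives lies in some menu in the support. Neither condition implies the other. Both hold under full support, and both imply that $\mu$ is connected. Proposition \ref{prop-sufficient} shows that for the Luce model (\ref{eqn-marginal}) is a bijection for every connected $\mu$.}
\end{definition}

The next definition describes models that are parametrized by utilities. For a function $F_A:\RR^A\to\Delta(A)$ we write $F_A(a|u)$ and $F_A(S|u)$ for the probabilities that $F_A(u)$ assigns to an alternative $a$ and to a set $S$. If $u$ is defined on a superset of $A$, then $F_A(u)$ is evaluated at the restriction of $u$.

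\begin{definition}\label{def-index}
An \emph{index system} is a family $F$ of functions $F_A:\RR^A\to\Delta(A)$, $A\in\XX$, such that:\\
(i) Each $F_A$ is continuous, and $F_A(u+t\one)=F_A(u)$ for all $u$ and $t$.\\
(ii) For $a\ne b$, $F_{\{a,b\}}(a|u)=f_{ab}(u(a)-u(b))$ with $f_{ab}$ strictly increasing.\\
(iii) $\sup_uF_A(a|u)=1$ for all $a\in A$.\\
The system \emph{represents} $\MM$ if $\MM_Y=\{(F_A(u))_{A\subseteq Y}:~u\in\RR^Y\}$ for every $Y\in\XX$.
\end{definition}

The Luce model is represented by the logit system $L_A(a|u)=e^{u(a)}/\sum_{b\in A}e^{u(b)}$. In any index system each $f_{ab}$ is a bijection from $\RR$ onto $(0,1)$, and $u,u'\in\RR^Y$ generate the same element of $\MM_Y$ if and only if $u'-u$ is constant. We will often use the following consequence of (ii), in which $d=u'-u$:
\begin{equation}\label{eqn-binary}
d(a)>d(b)\ \Longrightarrow\ F_{\{a,b\}}(u')-F_{\{a,b\}}(u)\text{ is a positive multiple of }e_a-e_b.
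\end{equation}
The marginal generated by $u$ is denoted $\Lambda_\mu(u)=\sum_A\mu(A)F_A(u)$.

\begin{proposition}\label{prop-index}
Suppose that $|X|\ge4$.
\begin{enumerate}
\item Every exactly identified model is represented by an index system.
\item If two index systems $F$ and $\tilde F$ represent the same model, then there are $\alpha>0$ and $\zeta\in\RR^X$ such that $\tilde F_A(\alpha u+\zeta)=F_A(u)$ for all $A$ and $u$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. In outline, datasets with two binary menus show that the choice probabilities in $\{a,b\}$ and $\{b,c\}$ determine those in $\{a,c\}$. Datasets with all three of these menus show that the dependence is monotone. A fourth alternative makes it associative, and hence additive on a suitable scale.

The index describes how members of the model differ from each other, and it does not make any one member rational. Indeed, any strictly positive $\pi^0$ is the value at $u=0$ of the index system with $F_A(a|u)$ proportional to $\pi^0(a|A)e^{u(a)}$.

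The fourth alternative cannot be dispensed with.

\begin{example}\label{example-three}
Let $X=\{a,b,c\}$, and let $g:\RR^2\to\RR$ be smooth, compactly supported and not identically zero. For $(s,t)\in\RR^2$ let $\pi^{s,t}$ agree with the logit rule with utilities $(s+t,t,0)$, except that in the menu $\{a,c\}$ the log-odds of $a$ are $s+t+\epsilon g(s,t)$. We verify in the Appendix that for small $\epsilon>0$ the model $\{\pi^{s,t}\}$ is exactly identified and is not represented by any index system.
\end{example}

\section{The law of demand}\label{sec-law}

It remains to determine which index systems give exactly identified models.

\begin{definition}
An index system satisfies the \emph{law of demand at $A$} if (\ref{eqn-law}) holds for all $u,u'\in\RR^A$. It satisfies the \emph{law of demand} if this is so at every menu, and the \emph{strict law of demand} if moreover the inequality is strict whenever $u'-u$ is not constant on $A$.
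\end{definition}

By part 2 of Proposition \ref{prop-index}, when $|X|\ge4$ these properties do not depend on which representation is used. The logit system satisfies the strict law.

\begin{proposition}\label{prop-sufficient}
If $\MM$ is represented by an index system that satisfies the law of demand, then $\MM$ is exactly identified. Under the strict law of demand, (\ref{eqn-marginal}) is a bijection from $\MM_{Y_\mu}$ onto $Int(Core(v_\mu))$ for every connected $\mu$.
\end{proposition}

The proof is in the Appendix. For the converse we need the model to cover many alternatives of each kind. Given a permutation $\sigma$ of $X$, let $\pi^\sigma(a|A)=\pi(\sigma(a)|\sigma(A))$.

\begin{definition}
Two alternatives are \emph{twins} in $\MM$ if $\pi^\sigma\in\MM$ for every $\pi\in\MM$, where $\sigma$ exchanges the two and fixes all other alternatives.
\end{definition}

Twins need not be equally popular under any particular $\pi$. The requirement is only that the model not distinguish between them before seeing the data. The following is our main result.

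\begin{proposition}\label{prop-main}
Suppose that every alternative has infinitely many twins in $\MM$. The following are equivalent:
\begin{enumerate}
\item $\MM$ is exactly identified.
\item $\MM$ is represented by an index system, and (\ref{eqn-marginal}) is one-to-one on $\MM_Y$ for every $Y\in\XX$ and every $\mu$ with full support on $Y$.
\item $\MM$ is represented by an index system that satisfies the law of demand.
\end{enumerate}
\end{proposition}

Statement 1 concerns the interaction of many menus, whereas statement 3 can be checked one menu at a time. Statement 2 shows that sparse menu distributions are needed only to obtain the index. For a model that already comes with an index system, uniqueness under full support implies the law of demand, and through it the existence of a fit.

\begin{example}\label{example-range}
Let $X$ be infinite, and for $u\in\RR^A$ let
$$F_A(u)=L_A\Big(u\big/\sqrt{1+\rg(u)}\Big).$$
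Utility differences matter less in menus with a wide range, in the spirit of \citet{Soltani}. This is an index system, and all alternatives are twins in the model that it generates. Since $r\mapsto r/\sqrt{1+r}$ is an increasing bijection of $[0,\infty)$, each $F_A$ maps $V(A)$ bijectively onto $Int(\Delta(A))$. Choices from any single menu therefore identify the utility differences in that menu.

Now let $A=\{a,b,c\}$, $u=(k,0,k+1-k^2)$ and $u'=(2k,0,2k+1-16k^2)$, with $k\ge2$. The two normalizing factors are $k$ and $4k$. As $k\to\infty$ the probability of $c$ vanishes exponentially in both cases, while the probability of $a$ tends to $e/(1+e)$ under $u$ and to the smaller number $\sqrt e/(1+\sqrt e)$ under $u'$. Thus (\ref{eqn-law}) fails for large $k$. By Proposition \ref{prop-main}, the marginals fail to identify the model for some full-support $\mu$.
\end{example}

The main step toward Proposition \ref{prop-main} is a construction that turns a violation of the law of demand into a failure of identification. It needs only approximate copies of the offending menu, which will be useful in Section \ref{sec-twins}.

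\begin{definition}
Given an index system, a menu $A$ is \emph{replicable} if for all finite $Z\subseteq X$, finite $P\subseteq\RR^A$ and $\epsilon>0$ there are an injection $\sigma:A\to X\setminus Z$ and $\zeta\in\RR^A$ such that
$$\big|F_{\sigma(A)}\big(\sigma(a)\,\big|\,(x+\zeta)\circ\sigma^{-1}\big)-F_A(a|x)\big|<\epsilon\qquad\text{for all }a\in A,\ x\in P.$$
\end{definition}

\begin{proposition}\label{prop-confound}
Suppose that an index system violates the law of demand at a replicable menu $A$. For any $Y_0\in\XX$ and $u_0,u_0'\in\RR^{Y_0}$ there are a finite $Y\supseteq Y_0$, extensions $u,u'\in\RR^Y$ of $u_0,u_0'$ with $u'-u$ not constant, and a distribution $\mu$ with full support on $Y$, such that $\Lambda_\mu(u)=\Lambda_\mu(u')$.
\end{proposition}

\begin{proof}
Call a pair $(x,x')\in\RR^A\times\RR^A$ a \emph{move}. Its \emph{gains} are the coordinates of $d=x'-x$, its \emph{response} is $z=F_A(x')-F_A(x)$, and its \emph{profile} is the step function
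$$T(t)=\sum_{\{a\in A:~d(a)>t\}}z(a).$$
So $T(t)$ is the demand acquired by the alternatives that gain more than $t$. We have $|T|\le1$. Since $z\in V(A)$, the profile vanishes outside $[\min d,\max d)$ and
\begin{equation}\label{eqn-integral}
\int_\RR T(t)\,\mathrm dt=d\cdot z.
\end{equation}
\emph{Shifting} the move by $s$ means replacing $x'$ by $x'+s\one$. This adds $s$ to all gains, keeps the response, and changes the profile to $T(\cdot-s)$.

We use two lemmas, both proved in the Appendix. The first provides a complementarity.

\begin{lemma}\label{lemma-complement}
If the law of demand fails at $A$, then there is a move with pairwise distinct gains in which the alternative with the largest gain has a negative response.
\end{lemma}

The second says that profiles can be combined to approximate a given non-positive function.

\begin{lemma}\label{lemma-approx}
Suppose that the law of demand fails at $A$. Let $g:\RR\to[0,\infty)$ be Lipschitz and vanish outside $[-R,R]$, let $E\subset\RR$ be finite, and let $\epsilon>0$. There are finitely many moves, with profiles $T_j$, and weights $\theta_j>0$ such that $|\sum_j\theta_jT_j(t)+g(t)|<\epsilon$ for all $t$. The gains of all these moves, taken together, are pairwise distinct and lie in $(-R-\epsilon,R+\epsilon)\setminus E$.
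\end{lemma}

\noindent\emph{Step 1: A combination of profiles that is negative between its extreme gains.}
Take the move in Lemma \ref{lemma-complement}, and let $-\gamma\in[-1,0)$ be the response of the alternative with the largest gain. Shift the move so that all its gains exceed $\|u_0'-u_0\|_\infty$, and write the two largest gains as $R-r$ and $R+r$, with $0<r<R$. Its profile $T_+$ vanishes on $(-\infty,0]$ and equals $-\gamma$ on $[R-r,R+r)$. Interchanging $x$ and $x'$ negates the gains and the response. The profile $T_-$ of this reversed move therefore vanishes on $[0,\infty)$ and equals $-\gamma$ on $[-R-r,-R+r)$.

Let $g(t)=\frac2r\max\{R-|t|,0\}$. On $[-R+r,R-r]$ we have $g\ge2$ and $T_++T_-\le1$. Hence
$$T_++T_--g\le-\gamma\qquad\text{on }J=[-R-r,R+r).$$
Apply Lemma \ref{lemma-approx} with $\epsilon=\min\{r,\gamma/2\}$ and with $E$ the set of gains of these two moves, and then add the two moves to the resulting list, each with weight one. We obtain moves $(x_j,x_j')$ with profiles $T_j$ and weights $\theta_j>0$, $j=1,\dots,m$. All their gains are distinct, the smallest is $-R-r$, the largest is $R+r$, and
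\begin{equation}\label{eqn-negative}
\sum_{j=1}^m\theta_jT_j\le-\gamma/2\qquad\text{on }J.
\end{equation}

\noindent\emph{Step 2: Placing the moves on disjoint menus.}
Choose $\epsilon'>0$ with $2\epsilon'|A|\sum_j\theta_j<\gamma/2$. Apply replicability $m$ times, with $P=\{x_j,x_j'\}$ and accuracy $\epsilon'$, to get $\sigma_j$ and $\zeta_j$ such that the menus $A_j=\sigma_j(A)$ are disjoint from each other and from $Y_0$. Let $Y_1=\bigcup_jA_j$ and $Y=Y_0\cup Y_1$. Extend $u_0,u_0'$ by setting
$$u=(x_j+\zeta_j)\circ\sigma_j^{-1},\qquad u'=(x_j'+\zeta_j)\circ\sigma_j^{-1}\qquad\text{on }A_j.$$
From now on $d=u'-u$, and $z_B=F_B(u')-F_B(u)$ for each menu $B\subseteq Y$. The values of $d$ on $A_j$ are exactly the gains of the $j$th move. We can therefore list $Y_1$ as $y_1,\dots,y_k$ with
$$R+r=d(y_1)>d(y_2)>\dots>d(y_k)=-R-r.$$
Put $\eta=\sum_j\theta_jz_{A_j}\in V(Y_1)$ and $H_i=\eta(y_1)+\dots+\eta(y_i)$. For $i<k$ the number $H_i$ differs from $\sum_j\theta_jT_j(d(y_{i+1}))$ by less than $\gamma/2$, and $d(y_{i+1})\in J$. So $H_i<0$ by (\ref{eqn-negative}). With $\xi_i=e_{y_i}-e_{y_{i+1}}$, summation by parts gives $\eta=\sum_{i<k}H_i\xi_i$.

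\medskip

\noindent\emph{Step 3: Balancing with binary menus.}
Let $C\subseteq V(Y)$ be the set of nonnegative combinations of the vectors $z_B$, $B\subseteq Y$. It contains $\eta$, and by (\ref{eqn-binary}) it contains every $\xi_i$. It then contains $\eta+\sum_{l\ne i}|H_l|\xi_l=H_i\xi_i$, and so it contains $-\xi_i$. Thus $V(Y_1)\subseteq C$.

If $a\in Y_0$, then $d(y_1)>d(a)>d(y_k)$. Hence $C$ contains $e_{y_1}-e_a$, as well as its negative $(e_a-e_{y_k})+(e_{y_k}-e_{y_1})$. It follows that $C=V(Y)$.

In particular $-\sum_Bz_B=\sum_B\beta_Bz_B$ for some $\beta_B\ge0$. Let $\mu(B)$ be proportional to $1+\beta_B$. Then $\mu$ has full support on $Y$, and $\Lambda_\mu(u')-\Lambda_\mu(u)=\sum_B\mu(B)z_B=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-main}]
The set $X$ is infinite, so 1 implies 2 by Proposition \ref{prop-index}. Also, 3 implies 1 by Proposition \ref{prop-sufficient}. In view of Proposition \ref{prop-confound}, to show that 2 implies 3 it suffices to check that every menu $A$ is replicable for the representing system $F$.

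Given a finite $Z$, choose distinct twins outside $A\cup Z$ for the elements of $A$. Let $\sigma$ be the permutation that exchanges each element of $A$ with its chosen twin, so that $\{\pi^\sigma:\pi\in\MM\}=\MM$. Then
$$\tilde F_B(b|x)=F_{\sigma(B)}\big(\sigma(b)\,\big|\,x\circ\sigma^{-1}\big)$$
is another index system representing $\MM$. By Proposition \ref{prop-index} there are $\alpha$ and $\zeta$ with $\tilde F_B(\alpha x+\zeta)=F_B(x)$ for all $B$ and $x$. For two alternatives $b,b'$ fixed by $\sigma$ this reads $f_{bb'}(\alpha t+\zeta(b)-\zeta(b'))=f_{bb'}(t)$ for all $t$, which forces $\alpha=1$. Taking $B=A$ shows that $A$ is replicable, with zero error.
\end{proof}

\section{The role of twins}\label{sec-twins}

The hypothesis of Proposition \ref{prop-main} combines two things, an unlimited number of alternatives and symmetry among them. We consider them in turn.

\subsection{Finitely many alternatives}

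Each dataset in the proof of Proposition \ref{prop-confound} involves finitely many alternatives. One might hope that some fixed number is enough to expose every violation. This is not so.

\begin{proposition}\label{prop-finite}
For every finite $X$ with $|X|\ge4$ there is an exactly identified model in which all alternatives are twins, and for which every representing index system violates the law of demand.
\end{proposition}

The proof is in the Appendix. The model is a small smooth perturbation of logit in menus of size three. It violates (\ref{eqn-law}) only when the change in one utility difference is very small relative to the change in another. With a bounded number of alternatives, such violations disappear when the first factor in (\ref{eqn-law}) is replaced by a suitable increasing transformation of $u'-u$.

\subsection{Uncountably many alternatives}

When $X$ is uncountable, as with a continuum of products, most menus have approximate copies whether or not the model has any symmetry.

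\begin{corollary}\label{coro-uncountable}
If $X$ is uncountable and $\MM$ is exactly identified, then $\MM$ is represented by an index system that satisfies the law of demand at every menu disjoint from some countable set $X_0\subset X$.
\end{corollary}

The proof, a separability argument, is in the Appendix.

\section{Final comments}

For models with infinitely many twins of each alternative, exact identification from marginals amounts to a cardinal index together with the law of demand. It does not imply that anything is maximized. In additive random utility models, and in the perturbed utility models of \citet{FIS}, each $F_A$ is the gradient of a convex function. A remark after the proof of Proposition \ref{prop-finite} gives a fully symmetric, exactly identified model in which some $F_A$ is not a gradient.

We have not characterized the models that arise when the class of linked distributions is replaced by another class. If a bijection is required for every connected $\mu$, then, with infinitely many twins, the law of demand is necessary and the strict law is sufficient. We leave the gap between them open. If a bijection is required only under full support, then Proposition \ref{prop-main} still applies to models that are given by an index system, but our derivation of the index does not. Our arguments also do not cover the case in which an outside option belongs to every menu.

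Finally, Proposition \ref{prop-confound} gives no bound on the number of alternatives that it adds or on the ratios of the menu probabilities. It would be useful to know how large a violation of the law of demand can be in a symmetric, exactly identified model with $n$ alternatives.

\appendix

\section{Proofs}

\noindent\textbf{Proof of Proposition \ref{prop-index}}

\smallskip

Steps 1--6 prove part 1, and Step 7 proves part 2. Let $\MM$ be exactly identified. Write $I=(0,1)$ and, for $\pi\in\MM$, $p_{ab}=\pi(a|\{a,b\})$.

\medskip

\noindent\emph{Step 1: Trees.}
Let $\mathcal T$ be the edge set of a tree on $Y\in\XX$, $|Y|\ge2$, with each edge oriented arbitrarily. Let $\mu$ be uniform on the corresponding binary menus. The marginal is an affine function of $(p_{ab})_{ab\in\mathcal T}\in[0,1]^{\mathcal T}$. This function is injective because the vectors $e_a-e_b$, $ab\in\mathcal T$, are linearly independent, and its image is $Core(v_\mu)$ by (\ref{eqn-core}). So it maps $I^{\mathcal T}$ onto $Int(Core(v_\mu))$. Since $\mu$ is linked,
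\begin{equation}\label{eqn-tree}
\pi\longmapsto(p_{ab})_{ab\in\mathcal T}\ \text{ is a bijection from }\MM_Y\text{ onto }I^{\mathcal T}.
\end{equation}
Apply this to the three trees on distinct alternatives $a,b,c$. We get a function $G_{abc}:I^2\to I$ such that $p_{ac}=G_{abc}(p_{ab},p_{bc})$ for every $\pi\in\MM$, and which is a bijection of $I$ in each variable when the other is held fixed.

\medskip

\noindent\emph{Step 2: $G=G_{abc}$ is strictly increasing in each variable.}
First, $x<x'$ and $y<y'$ imply $G(x,y)\le G(x',y')$. Otherwise, the two corresponding elements of $\MM_{\{a,b,c\}}$ would differ in the three binary menus by positive multiples of $e_a-e_b$, $e_b-e_c$ and $e_c-e_a$. A positive combination of these differences is zero, so the two elements would have the same marginal under a linked $\mu$.

Now suppose that $x<x'$ and $G(x',y)<G(x,y)$, and fix $x''\in(x,x')$. Then $G(x'',y')\ge G(x,y)$ for $y'>y$, and $G(x'',y')\le G(x',y)$ for $y'<y$. So $G(x'',\cdot)$ takes at most one value in the interval $(G(x',y),G(x,y))$, although it is onto $I$. Thus $G(\cdot,y)$ is nondecreasing, and being injective it is strictly increasing. The argument for the second variable is the same.

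\medskip

\noindent\emph{Step 3: A group of translations.}
We now solve the associativity equation, following the classical approach. Fix $o\in X$. For distinct $a,b\ne o$ and $p\in I$ let $h^p_{ab}=G_{abo}(p,\cdot)$, which is an increasing bijection of $I$, and let $\mathcal H_{ab}=\{h^p_{ab}:p\in I\}$. This family is \emph{sharply transitive}: for all $x,y\in I$ exactly one member maps $y$ to $x$. Also $h^{1-p}_{ba}=(h^p_{ab})^{-1}$.

Let $a,b,c,o$ be distinct. By (\ref{eqn-tree}), for any $p,q,y\in I$ some $\pi\in\MM$ has $(p_{ab},p_{bc},p_{co})=(p,q,y)$. Computing $p_{ao}$ in two ways gives
$$h^p_{ab}(h^q_{bc}(y))=h_{ac}^{G_{abc}(p,q)}(y).$$
Hence for $h\in\mathcal H_{ab}$ the set of compositions $h\mathcal H_{bc}$ is a transitive subfamily of $\mathcal H_{ac}$. By sharp transitivity,
\begin{equation}\label{eqn-coset}
h\mathcal H_{bc}=\mathcal H_{ac}\qquad\text{for every }h\in\mathcal H_{ab}.
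\end{equation}

Fix distinct $a,c\ne o$, and let $\Gamma$ be the group of increasing bijections $\gamma$ of $I$ with $\gamma\mathcal H_{ac}=\mathcal H_{ac}$. This group acts freely. Indeed, if $\gamma(x)=x$ and $h\in\mathcal H_{ac}$, then $\gamma h$ and $h$ are members of $\mathcal H_{ac}$ that agree at $h^{-1}(x)$, so $\gamma$ is the identity. Since $|X|\ge4$ there is $b\notin\{o,a,c\}$. For any such $b$ and $h,h'\in\mathcal H_{ab}$, (\ref{eqn-coset}) gives $h'h^{-1}\in\Gamma$. Thus $\Gamma$ is transitive, hence sharply transitive, and $\mathcal H_{ab}\subseteq\Gamma h$. For $h\in\mathcal H_{ac}$ we have $\Gamma h\subseteq\mathcal H_{ac}$ by definition. An inclusion between sharply transitive families is an equality, so $\mathcal H_{ab}=\Gamma h$ for every $b\notin\{o,a\}$ and $h\in\mathcal H_{ab}$.

We use H\"older's theorem \citep[Section 2.2.4]{Navas}: if a group $\Gamma$ of increasing homeomorphisms of an open interval acts freely, then there is a homomorphism $\theta:\Gamma\to(\RR,+)$ such that $\theta(\gamma)>0$ if and only if $\gamma(x)>x$ for one, and hence every, $x$. Define $\phi_a:I\to\RR$ by $\phi_a(\gamma(1/2))=\theta(\gamma)$. This function is strictly increasing. Its image is an uncountable subgroup of $\RR$ and is therefore dense, so $\phi_a$ has no jumps and is onto. Since $\phi_a\circ\gamma=\phi_a+\theta(\gamma)$, we obtain $\Gamma=\{\phi_a^{-1}\tau_t\phi_a:t\in\RR\}$, where $\tau_t$ is translation by $t$.

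\medskip

\noindent\emph{Step 4: The functions $F_A$.}
For each $b\notin\{o,a\}$ choose $h_b\in\mathcal H_{ab}$ and let $\phi_b=\phi_ah_b$. Then for all distinct $b,b'\ne o$,
$$\mathcal H_{bb'}=\{\phi_b^{-1}\tau_t\phi_{b'}:t\in\RR\}.$$
For $b=a$ this is the equality $\mathcal H_{ab'}=\Gamma h_{b'}$. For $b'=a$ it follows by taking inverses. In the remaining case it follows from $\mathcal H_{bb'}=h_b^{-1}\mathcal H_{ab'}$, which is (\ref{eqn-coset}).

Consequently $\phi_b(G_{bb'o}(p,y))-\phi_{b'}(y)$ does not depend on $y$. As a function of $p$ it is an increasing bijection from $I$ onto $\RR$, and we let $f_{bb'}$ be its inverse. Let also $f_{bo}=\phi_b^{-1}$ and $f_{ob}(t)=1-f_{bo}(-t)$. For $\pi\in\MM$ define $u_\pi(o)=0$ and $u_\pi(b)=\phi_b(p_{bo})$. Then
$$p_{bb'}=f_{bb'}(u_\pi(b)-u_\pi(b'))\qquad\text{for all distinct }b,b'\in X.$$
Given $Y\in\XX$ and $u\in\RR^Y$, it follows from (\ref{eqn-tree}) that there is $\pi\in\MM$ with $u_\pi-u$ constant on $Y$, and that all such $\pi$ agree on the menus contained in $Y$. Define $F_Y(u)=\pi(\cdot|Y)$. Then $\pi(\cdot|A)=F_A(u_\pi)$ for all $\pi\in\MM$ and $A\in\XX$, and $\MM_Y=\{(F_A(u))_{A\subseteq Y}:u\in\RR^Y\}$. Invariance to adding constants and property (ii) hold by construction, and hence so does (\ref{eqn-binary}).

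\medskip

\noindent\emph{Step 5: Continuity.}
This is clear for $|A|\le2$. Let $|A|\ge3$, $u^k\to u$ in $\RR^A$ and $F_A(u^k)\to p$. By compactness of $\Delta(A)$ it suffices to show that $p=F_A(u)$.

Let $Q$ be the sum of $F_B$ over the binary menus $B\subset A$, and let $\mu$ be uniform over these menus and $A$. By Lemma \ref{lemma-interior}, the vector $\mu(A)(p+Q(u))$ lies in $Int(Core(v_\mu))$. So there is $u'\in\RR^A$ with
$$F_A(u')+Q(u')=p+Q(u).$$
If $d=u'-u$ is constant, we are done. Suppose it is not, and let $\mathcal E=\{(a,b):d(a)>d(b)\}$. These pairs form a connected graph on $A$. The vectors $e_a-e_b$, $(a,b)\in\mathcal E$, therefore span $V(A)$, and the set $U$ of their combinations with strictly positive coefficients is open in $V(A)$. By (\ref{eqn-binary}), $p-F_A(u')=Q(u')-Q(u)\in U$.

For large $k$ we thus have $F_A(u^k)-F_A(u')\in U$, and also $(u'-u^k)(a)>(u'-u^k)(b)$ for all $(a,b)\in\mathcal E$. By (\ref{eqn-binary}) again, there are $\beta_{ab}>0$ with
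$$F_A(u')-F_A(u^k)+\sum_{(a,b)\in\mathcal E}\beta_{ab}\big(F_{\{a,b\}}(u')-F_{\{a,b\}}(u^k)\big)=0.$$
So $u'$ and $u^k$ generate distinct elements of $\MM_A$ that have the same marginal under a linked distribution, a contradiction.

\medskip

\noindent\emph{Step 6: Property (iii).}
Given $a\in A$, let the support of $\mu$ consist of $A$ and the menus $\{a,b\}$, $b\in A\setminus\{a\}$. Then $\mu$ is linked and $e_a\in Core(v_\mu)$. So $e_a$ is a limit of interior points, each of the form $\Lambda_\mu(u)$. The claim follows from $1-\Lambda_\mu(u)(a)\ge\mu(A)(1-F_A(a|u))$.

\medskip

\noindent\emph{Step 7: Uniqueness.}
Let $F$ and $\tilde F$ represent the same model. Fix $o\in X$, and for $a\ne o$ let $\psi_a=\tilde f_{ao}^{-1}\circ f_{ao}$. Let $o\in Y\in\XX$ and $u\in\RR^Y$ with $u(o)=0$. The element of $\MM_Y$ generated by $u$ under $F$ is generated under $\tilde F$ by some $\tilde u$ with $\tilde u(o)=0$, and the menus $\{a,o\}$ show that $\tilde u(a)=\psi_a(u(a))$. Taking $Y=\{a,b,o\}$ gives $\psi_a(s)-\psi_b(t)=\tilde f_{ab}^{-1}(f_{ab}(s-t))$. Hence
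$$\psi_a(s+h)-\psi_a(s)=\psi_b(t+h)-\psi_b(t)\qquad\text{for all }s,t,h.$$
This increment depends only on $h$. It is additive and strictly increasing in $h$, so it equals $\alpha h$ for some $\alpha>0$. Setting $\zeta(a)=\psi_a(0)$ and $\zeta(o)=0$ completes the proof.

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-sufficient}}

\smallskip

We first record a criterion for existence, which is used again below.

\begin{lemma}\label{lemma-onto}
Let $F$ be an index system. Suppose that for every $A$ and $\epsilon>0$ there is a constant $M$ such that
\begin{equation}\label{eqn-coercive}
u\cdot F_A(u)\ge\max u-\epsilon\rg(u)-M\qquad\text{for all }u\in\RR^A.
\end{equation}
Then for every connected $\mu$ the image of $\Lambda_\mu$ contains $Int(Core(v_\mu))$.
\end{lemma}

\begin{proof}
Let $Y=Y_\mu$, where we may assume $|Y|\ge2$, and let $\lambda\in Int(Core(v_\mu))$. By Lemma \ref{lemma-interior} there is $\delta>0$ with $\lambda(S)-v_\mu(S)\ge\delta$ for all non-empty $S\subsetneq Y$. For $u\in\RR^Y$ and $S_t=\{a:u(a)\le t\}$,
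$$\sum_A\mu(A)\max_{a\in A}u(a)-u\cdot\lambda=\int_{\min u}^{\max u}\big(\lambda(S_t)-v_\mu(S_t)\big)\,\mathrm dt\ge\delta\rg(u).$$
Using (\ref{eqn-coercive}) with $\epsilon=\delta/2$ gives $u\cdot(\Lambda_\mu(u)-\lambda)\ge\frac\delta2\rg(u)-M'$ for a constant $M'$. Since $\rg$ is a norm on $V(Y)$, the continuous map $u\mapsto\Lambda_\mu(u)-\lambda$ from $V(Y)$ to itself points outward on a large sphere. By Brouwer's theorem it has a zero.
\end{proof}

Now let $F$ satisfy the law of demand and let $\mu$ be linked. By Lemma \ref{lemma-interior}, $\Lambda_\mu$ takes values in $Int(Core(v_\mu))$. If $d=u'-u$ is not constant on $Y_\mu$, then it is not constant on some binary menu in the support. In the sum
$$d\cdot(\Lambda_\mu(u')-\Lambda_\mu(u))=\sum_A\mu(A)\,d\cdot(F_A(u')-F_A(u))$$
that menu contributes a positive term by (\ref{eqn-binary}), and no term is negative. So (\ref{eqn-marginal}) is one-to-one.

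To see that it is onto, we verify (\ref{eqn-coercive}). For each $a\in A$ choose $x^a\in\RR^A$ with $F_A(a|x^a)\ge1-\epsilon$. If $a$ maximizes $u\in\RR^A$, then the law of demand gives
$$u\cdot F_A(u)\ge u\cdot F_A(x^a)+x^a\cdot(F_A(u)-F_A(x^a))\ge\max u-\epsilon\rg(u)-\rg(x^a).$$

Under the strict law, $F_A(a|u)>F_A(a|u-e_a)\ge0$ whenever $a\in A$ and $|A|\ge2$. All choice probabilities are then positive, so Lemma \ref{lemma-interior} applies to every connected $\mu$. Any menu in the support on which $d$ is not constant contributes a positive term to the sum above, and the rest of the argument is unchanged.

\bigskip

\noindent\textbf{Details for Example \ref{example-three}}

\smallskip

Each binary choice probability ranges over all of $(0,1)$, which settles the case $|Y_\mu|\le2$. Let $\mu$ be linked with $Y_\mu=X$, so that at least two binary menus have positive probability. The Jacobian of $(s,t)\mapsto(\lambda(a),\lambda(a)+\lambda(b))$ has the form $\sum_{|A|\ge2}\mu(A)J_A(s,t)$, and its determinant is a quadratic form in the four numbers $\mu(A)$. For binary $A$ the matrix $J_A$ has rank at most one, so the coefficient of $\mu(A)^2$ is zero for every $\epsilon$.

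When $\epsilon=0$, $J_A$ is the Hessian in $(s,t)$ of $\log\sum_{i\in A}e^{u(i)}$. So $J_X$ is positive definite, and the other three matrices are positive semidefinite of rank one with distinct ranges. All the remaining coefficients of the quadratic form are therefore positive. As $g$ has compact support, they stay positive at every $(s,t)$ for all sufficiently small $\epsilon$. The bound on $\epsilon$ does not depend on $\mu$.

For such $\epsilon$, the map $(s,t)\mapsto\lambda$ is a local homeomorphism from $\RR^2$ into $Int(Core(v_\mu))$. Outside a compact set it agrees with the logit map, which is a homeomorphism onto $Int(Core(v_\mu))$ by Proposition \ref{prop-sufficient} and the case $\epsilon=0$. It is therefore proper, and hence a covering map. Since the target is convex, the map is a bijection. The model is thus exactly identified.

If an index system represented it, there would be strictly increasing functions $k_1,k_2,k_3$, converting log-odds to utility differences, with
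$$k_3(s+t+\epsilon g(s,t))=k_1(s)+k_2(t).$$
For all large $s$ and all $t,h$ we would have $k_3(s+t+h)-k_3(s+t)=k_2(t+h)-k_2(t)$. Any two real numbers can be written as $s+t$ and $s'+t$ with $s,s'$ large, so the increments of $k_3$ depend only on $h$, and $k_3$ is affine. Then $g$ is the sum of a function of $s$ and a function of $t$. Having compact support it is identically zero, a contradiction.

\bigskip

\noindent\textbf{Proof of Lemma \ref{lemma-complement}}

\smallskip

Suppose there is no such move. Then in every move, each alternative with maximal gain has a nonnegative response. Indeed, an arbitrarily small change of $x'$ makes the gains distinct and puts that alternative first, and $F_A$ is continuous.

Take any move $(x,x')$ and any $t$, and let $S=\{a:d(a)>t\}$. In the manner of \citet{CT}, consider the coordinatewise maximum $y=\max\{x,x'-t\one\}$. In the move $(y,x')$ the gains equal $t$ on $S$ and are at most $t$ elsewhere, so $F_A(S|x')\ge F_A(S|y)$. In the move $(y,x)$ the gains are zero outside $S$ and negative on $S$, so $F_A(A\setminus S|x)\ge F_A(A\setminus S|y)$. Together these give
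$$T(t)=F_A(S|x')-F_A(S|x)\ge0.$$
By (\ref{eqn-integral}) the law of demand holds at $A$, a contradiction.

\bigskip

\noindent\textbf{Proof of Lemma \ref{lemma-approx}}

\smallskip

By continuity there is a move $(x,x+d)$ with pairwise distinct gains and $d\cdot z=-\kappa<0$. Let $\rho=\|d\|_\infty$. For an integer $N$ consider the moves
$$\Big(x+\tfrac{i-1}Nd,\ x+\tfrac iNd\Big),\qquad i=1,\dots,N.$$
Their responses sum to $z$, so one of them has a response $z'$ with $d\cdot z'\le-\kappa/N$. Let $T$ be the profile of that move, whose gains are $d/N$. By (\ref{eqn-integral}),
$$\kappa_N:=-\int T\ge\kappa/N^2.$$
Moreover $T$ vanishes outside $[-\rho/N,\rho/N]$, and $\omega_N:=\sup|T|$ tends to zero as $N\to\infty$, because $F_A$ is uniformly continuous on the segment from $x$ to $x+d$. If $\ell$ is a Lipschitz constant of $g$, then for every $t$,
\begin{align*}
\Big|\frac1{\kappa_N}\int g(s)T(t-s)\,\mathrm ds+g(t)\Big|
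&=\frac1{\kappa_N}\Big|\int(g(s)-g(t))T(t-s)\,\mathrm ds\Big|\\
&\le\frac{N^2}\kappa\cdot\ell\,\omega_N\cdot\frac{\rho^2}{N^2}=\frac{\ell\rho^2\omega_N}\kappa.
\end{align*}
Fix $N$ so large that this bound is below $\epsilon/2$ and $\rho/N<\epsilon$.

The function $s\mapsto g(s)T(t-s)$ has compact support, and its total variation is at most a constant $W>0$ that does not depend on $t$. Hence on any grid $s_j=\beta+jh$, $j\in\mathbb Z$, with $h>0$,
$$\Big|h\sum_jg(s_j)T(t-s_j)-\int g(s)T(t-s)\,\mathrm ds\Big|\le hW\qquad\text{for all }t.$$
Choose $h<\epsilon\kappa_N/(2W)$ so that no number $(d(a)-d(b))/N$ with $a\ne b$ is an integer multiple of $h$. Then choose $\beta$ so that no number $s_j+d(a)/N$ lies in $E$. Each of these requirements excludes only countably many values.

For each of the finitely many $j$ with $g(s_j)>0$, shift the selected move by $s_j$ and give it weight $\theta_j=hg(s_j)/\kappa_N$. The two estimates yield $|\sum_j\theta_jT(t-s_j)+g(t)|<\epsilon$. The gains $s_j+d(a)/N$ are pairwise distinct, avoid $E$, and have absolute value less than $R+\epsilon$.

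\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-finite}}

\smallskip

Let $n=|X|$, $K=1/(2048n)$ and $\epsilon=K^2/2$, so that $256nK^3=\epsilon/4$. For an ordered triple $(a,b,c)$ write $L_a,L_b,L_c$ for the logit probabilities in the menu $\{a,b,c\}$. They are functions of $s=u(a)-u(b)$ and $t=u(a)-u(c)$. Let $(s_0,t_0)$ be the point where they equal $\frac12,\frac12-\epsilon,\epsilon$. On some bounded open neighborhood $U$ of this point,
$$0<s<t,\qquad L_aL_b>\tfrac18,\qquad L_aL_c>\tfrac\epsilon4.$$
Choose a smooth function $g$ with compact support in $U$ such that
$$|g|\le\tfrac18,\quad|g_s|\le\tfrac1{16},\quad|g_t|\le K,\qquad g_s(s_0,t_0)=0,\quad g_t(s_0,t_0)=-K.$$
For instance, take $g=\chi(s)h(t)$. Here $0\le\chi\le1$ is a bump function equal to one near $s_0$, while $|h'|\le K$, $h'(t_0)=-K$, and the support of $h$ is so short that $|h|$ is as small as needed.

Let $F_A=L_A$ when $|A|\ne3$. When $|A|=3$ let
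$$F_A(u)=L_A(u)+\sum_{(a,b,c)}g\big(u(a)-u(b),\,u(a)-u(c)\big)(e_a-e_b),$$
where the sum is over the six orderings of $A$. At any $u$, at most one ordering has $(s,t)\in U$. For that ordering $L_a,L_b>\frac18$, so $F_A(u)\in\Delta(A)$. Since $F_A=L_A$ when $\rg(u)$ is large, $F$ is an index system. All alternatives are twins in the model $\MM$ that it generates.

For vectors $w$ and $d$, the derivative of the logit system satisfies
\begin{equation}\label{eqn-logit}
w\cdot DL_A(u)d=\sum_{\{i,j\}\subseteq A}L_A(i|u)L_A(j|u)\,(w(i)-w(j))(d(i)-d(j)).
\end{equation}
Suppose that $A=\{a,b,c\}$ and that the ordering $(a,b,c)$ has $(s,t)\in U$. Put $x=d(a)-d(b)$, $y=d(a)-d(c)$, $p=w(a)-w(b)$ and $q=w(a)-w(c)$. Then
\begin{equation}\label{eqn-form}
w\cdot DF_A(u)d=L_aL_b\,xp+L_aL_c\,yq+L_bL_c(y-x)(q-p)+(g_sx+g_ty)p.
\end{equation}

\noindent\emph{The law of demand fails.} At $(s_0,t_0)$ take $w=d$ with $x=2K$ and $y=1$. Then (\ref{eqn-form}) is at most $K^2+\epsilon-2K^2<0$, so a small step in direction $d$ violates (\ref{eqn-law}). By Proposition \ref{prop-index}, every other representing system violates it too.

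\medskip

\noindent\emph{The model is exactly identified.} Let $\mu$ be linked and $Y=Y_\mu$. We have $u\cdot L_A(u)\ge\max u-\log|A|$, and the perturbation changes this inner product by the bounded amount $sg(s,t)$. So (\ref{eqn-coercive}) holds. By Lemmas \ref{lemma-interior} and \ref{lemma-onto}, the image of $\Lambda_\mu$ is $Int(Core(v_\mu))$.

For uniqueness, let $d=u'-u$ take the values $d_1<\dots<d_k$ on $Y$, where $2\le k\le n$. Define $w\in\RR^Y$ by $w(a)=\sum_{i<j}(d_{i+1}-d_i)^2$ when $d(a)=d_j$. Then $w$ and $d$ order the alternatives in the same way, and for all $a,b\in Y$,
$$\tfrac1n(d(a)-d(b))^2\le|w(a)-w(b)|\le(d(a)-d(b))^2,$$
where the first inequality is by Cauchy--Schwarz. We claim that $w\cdot DF_A(\tilde u)d\ge0$ for every $A\subseteq Y$ and every $\tilde u$. Where the perturbation is absent this follows from (\ref{eqn-logit}). Elsewhere, (\ref{eqn-form}) is at least
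\begin{equation}\label{eqn-lower}
\tfrac1{16}|x||p|+\tfrac\epsilon4|y||q|-K|y||p|.
\end{equation}
If $|x|\ge16K|y|$, the first term covers the last. Otherwise
$$|p|\le x^2\le256K^2y^2\le256nK^2|q|,$$
so $K|y||p|\le\frac\epsilon4|y||q|$ and the second term covers it. This proves the claim.

Integrating along the segment from $u$ to $u'$ gives $w\cdot(F_A(u')-F_A(u))\ge0$ for every $A\subseteq Y$. By (\ref{eqn-binary}) the inequality is strict for some binary menu in the support of $\mu$. Hence $\Lambda_\mu(u')\ne\Lambda_\mu(u)$, which completes the proof.

\medskip

\noindent\emph{Remark.} Fix $n\ge4$ and the corresponding $K$, $\epsilon$ and $g$. Replace $g$ by $g/6$, and define $F$ by the same formula on any $X$ with $|X|\ge4$, finite or not. For $w=d$ the lower bound (\ref{eqn-lower}) becomes $\frac1{16}x^2+\frac{K^2}8y^2-\frac K6|xy|$, which is nonnegative because $\sqrt{32}<6$. So the law of demand holds and the model is exactly identified. But at $(s_0,t_0)$ the Jacobian of $F_A$ is the symmetric logit Jacobian minus $\frac K6(e_a-e_b)(e_a-e_c)^{\top}$, which is not symmetric. Thus $F_A$ is not a gradient, and by Proposition \ref{prop-index} the same is true in every other representation.

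\bigskip

\noindent\textbf{Proof of Corollary \ref{coro-uncountable}}

\smallskip

Let $F$ be the index system given by Proposition \ref{prop-index}. For a tuple $\mathbf a=(a_1,\dots,a_k)$ of distinct alternatives, regard $F_{\{a_1,\dots,a_k\}}$ as an element $F_{\mathbf a}$ of the space of continuous maps from $\RR^k$ to $\RR^k$. With the topology of uniform convergence on compact sets this space has a countable base, and we fix one for each $k$.

Call a basic open set $U$ \emph{thin} if some finite subset of $X$ meets every tuple $\mathbf a$ with $F_{\mathbf a}\in U$. Choose one such finite subset for each thin $U$, and let $X_0$ be their union over all $U$ and $k$. This set is countable.

Let $A$ be a menu disjoint from $X_0$, enumerated by $\mathbf a$. No basic neighborhood of $F_{\mathbf a}$ is thin, since otherwise $X_0$ would meet $A$. So for every finite $Z$, every neighborhood of $F_{\mathbf a}$ contains $F_{\mathbf b}$ for some tuple $\mathbf b$ that avoids $Z$. Thus $A$ is replicable, with $\zeta=0$. Since $\MM$ is exactly identified, Proposition \ref{prop-confound} implies that the law of demand holds at $A$.

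\end{document}
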